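# Separating Customized Coverage Constraints with One Shortest Path per Desired Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum-cost plan for customized coverage instrumentation can be found by solving a set covering problem with exponentially many constraints. For a control flow graph with $n$ nodes and $m$ arcs, Michini, Ohmann, Liblit, and Linderoth separate these constraints in time $O(n^5)$, or $O(n^3m)$ at binary points. We show that one shortest path computation per desired node finds a most violated constraint. With desired set $D$, this takes time $O(|D|(m+n\log n))$, or $O(|D|m)$ at binary points, and it yields an equivalent formulation of size $O(|D|m)$. For dense graphs, we separate binary points in matrix multiplication time, and arbitrary points in randomized time $O(n^{2.791})$. On graphs of bounded treewidth, we check all constraints in linear time. Finally, we show that our exponents for binary points, on sparse and on dense graphs, are optimal unless directed cycle detection and triangle detection, respectively, admit faster algorithms.

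**Keywords:** program coverage • set covering • separation • extended formulations

## 1. Introduction

Coverage data record which parts of a program were executed during a run. The data are collected by probes, and each probe slows the program down. Because the coverage of one location often determines that of another, a well-chosen subset of locations can suffice. Agrawal (1994) used dominance relations to select such a subset. Ohmann et al. (2016) introduced the *customized coverage probing problem*, in which only some locations are of interest and only some may be probed, and they proved it NP-hard.

Michini et al. (2024) formulated this problem as a set covering problem. Their main theorem is that its constraints can be separated by an algorithm running in time $O(n^5)$, or $O(n^3m)$ for binary points. Separation dominates the cost of their method. On their largest class of functions it takes about 505 seconds on average, against 0.09 seconds for solving the integer programs, and they leave its acceleration as a research direction.

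We improve their theorem as shown in Table 1. Throughout, $\omega\in(2,3)$ is any constant such that $n\times n$ Boolean matrices can be multiplied in time $O(n^\omega)$. The value $2.372$ is admissible (Alman et al. 2025). Additions and comparisons have unit cost, and $\tilde O$ hides logarithmic factors.

**Table 1.** Separation Times

| Method | Arbitrary point | Binary point |
|---|---|---|
| Michini et al. (2024) | $O(n^5)$ | $O(n^3m)$ |
| Theorem 3 | $O(\lvert D\rvert(m+n\log n))$ | $O(\lvert D\rvert m)$ |
| Theorem 4 | $\tilde O(n^{2+\omega/3})$, Monte Carlo | $O(n^\omega)$ |
| Theorem 5, given a tree decomposition of width $k$ | $k^{O(1)}n+O(n\log n)$ | $k^{O(1)}n$ |

Our contributions are as follows.

- We prove an exact formula for the smallest left-hand side among the constraints associated with a desired node. It holds for arbitrary control flow graphs and exit sets.
- We evaluate the formula by one shortest path computation in a network of linear size. This gives a most violated constraint, and also a compact formulation with the same linear relaxation as the set covering model.
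- We share work among the desired nodes. This gives subcubic separation on all graphs and a linear-time feasibility test on graphs of bounded treewidth.
- We reduce cycle and triangle detection to the verification of a coverage set. Under the $k$-Cycle hypothesis, the quadratic exponent is optimal even for acyclic graphs of out-degree two. The exponent $\omega$ cannot be improved without a corresponding algorithm for triangle detection.

Section 2 defines the problem and reviews earlier methods. Section 3 gives the algorithms and their proofs. Section 4 establishes the reductions, and Section 5 concludes.

## 2. Problem and Background

### 2.1. Input

An instance consists of:

- a directed *control flow graph* (CFG) $G=(V,E)$, with $n=|V|$ and $m=|E|$;
- an *entry* $s$ of in-degree zero and a set $T\subseteq V$ of *exits*;
- a set $I\subseteq V$ of *instrumentable* nodes, with costs $c_u>0$;
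- a set $D\subseteq V$ of *desired* nodes.

Self-loops, parallel arcs, and nodes unreachable from $s$ play no role, so we delete them. Thus $m\ge n-1$. Every run visits $s$, so we also assume $s\notin D$.

A *path* $p=\langle u_0,\dots,u_k\rangle$ may repeat nodes, and $k=0$ is allowed. Its node set is $V(p)$, and its *interior* is the sequence $u_1,\dots,u_{k-1}$. We write $p\circ q$ for concatenation, $\Delta$ for symmetric difference, and $G\setminus d$ for the graph with node $d$ deleted. A minimum over an empty set is $\infty$.

### 2.2. Problem Definition

**Definition 1.** A set $C\subseteq I$ is a *coverage set* if, for every $t\in T$, any two $st$-paths that visit the same nodes of $C$ also visit the same nodes of $D$.

The problem is to find a coverage set of minimum cost.

### 2.3. Examples

In each example, $I=V$, $T=\{t\}$, and $D=\{d\}$.

**Example 1.** Let $G$ be the union of $\langle s,1,2,d,3,t\rangle$ and $p^2=\langle s,1,2,4,5,t\rangle$. The coverage sets are the sets that meet $\{d,3,4,5\}$.

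**Example 2.** Add the arc $(4,2)$. The path $\langle s,1,2,4,2,d,3,t\rangle$ differs from $p^2$ only on $\{d,3,5\}$. A cycle that avoids $d$ has made the probe at $4$ uninformative.

**Example 3.** Add the arc $(3,1)$ instead. The path $\langle s,1,2,d,3,1,2,4,5,t\rangle$ differs from $p^2$ only on $\{d,3\}$. A cycle through $d$ has made the entire alternative branch uninformative.

Section 3.3 shows that these are the only two effects of cycles that separation must account for.

### 2.4. Previous Solution Approaches

Ohmann et al. (2016) characterize coverage sets by the absence of *ambiguous triangles*. Such a triangle consists of two $\alpha\beta$-paths, exactly one of which visits $d$, that the probes cannot distinguish. They also give a flow-based mixed integer formulation. Michini et al. (2024) extend the characterization to fractional points. Their node weights depend on the triple $(\alpha,\beta,d)$, so they solve new shortest path problems for every triple. To our knowledge, theirs are the best previous separation bounds. We refine ambiguous triangles so that the weights no longer depend on $\alpha$ and $\beta$.

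Chen et al. (2022) give a linear-time optimization algorithm for a different model. There, a profile is a union of runs, costs are uniform, and every node is desired and instrumentable. The sets $A$ and $B$ below appear in their work. Banik et al. (2020) characterize the related *tracking sets*, which distinguish all $st$-paths of an acyclic graph.

## 3. Approach

### 3.1. Set-Covering Formulation

Extend $x\in\mathbb R^I_{\ge0}$ by $x_u=0$ for $u\notin I$, and write $x(X)=\sum_{u\in X}x_u$. A *$d$-pair* is a pair $(p^1,p^2)$ of paths from $s$ to the same exit with $d\in V(p^1)\setminus V(p^2)$. The formulation of Michini et al. (2024) minimizes $\sum_{u\in I}c_ux_u$ over $x\in\{0,1\}^I$ subject to

$$
x\big(V(p^1)\,\Delta\,V(p^2)\big)\ge1\qquad\text{for all } d\in D \text{ and all } d\text{-pairs }(p^1,p^2). \tag{SC}
$$

Let $\mu_d$ be the minimum left-hand side over all $d$-pairs. Then $x$ satisfies (SC) exactly when $\mu_d\ge1$ for all $d\in D$. To *separate* $x\in[0,1]^I$ means to confirm this or to return a violated constraint.

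### 3.2. Separation

Fix $d\in D$. Write $u\leadsto v$ if $G\setminus d$ contains a $uv$-path, and let $[u]$ be the strongly connected component of $u$ in $G\setminus d$. Define

$$
A=\{u: s\leadsto u\},\qquad B=\{u: u\leadsto t\text{ for some }t\in T\},\qquad W=A\cap B.
$$

The following property is immediate.

**Property 1.** Every path in $G\setminus d$ from $A$ to $B$ lies in $W$. In particular, $W$ is a union of strongly connected components of $G\setminus d$.

Let $\operatorname{len}(p)$ be the sum of $x$ over the interior of $p$, counted with multiplicity.

**Definition 2.** A *witness* for $d$ consists of nodes $u,v\in W$, a $ud$-path $P$ and a $dv$-path $Q$ whose interiors avoid $d$, and a path $R$ in $G\setminus d$. There are two types.

1. In a *loop witness*, $R$ runs from $v$ to $u$. The cost is $x_d+\operatorname{len}(P)+\operatorname{len}(Q)$.
2. In a *triangle witness*, $R$ runs from some $u'\in[u]$ to some $v'\in[v]$. The cost is $x_d+\operatorname{len}(P)+\operatorname{len}(Q)+\operatorname{len}(R)$.

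**Examples 2 and 3 (Continued).** Example 2 has a triangle witness with $u=2$, $u'=4$, and $v=v'=t$, of cost $x_d+x_3+x_5$. Example 3 has a loop witness with $u=2$ and $v=1$, of cost $x_d+x_3$.

We search for a cheapest witness in a node-weighted network $N_d$ with six layers. Its nodes are:

- $u^1,u^4,u^6$, each of weight $x_u$, for every $u\in V\setminus\{d\}$;
- $K^2,K^3,K^5$, each of weight zero, for every component $K\subseteq W$;
- a source $d^1$ and a sink $d^6$, both of weight zero.

For each component $K\subseteq W$, include the arcs $K^2\to K^3\to K^5$. For each $(u,v)\in E$, include those arcs of Table 2 whose two ends exist, omitting arcs into the source or out of the sink.

**Table 2.** Arcs of $N_d$ Generated by $(u,v)\in E$

| Purpose | Arcs |
|---|---|
| Trace $P$ backward | $v^1\to u^1,\quad v^1\to[u]^2$ |
| Trace $R$ backward in a loop | $[v]^3\to[u]^3$ |
| Trace $R$ forward in a triangle | $[u]^2\to v^4,\quad u^4\to v^4,\quad u^4\to[v]^5,\quad [u]^2\to[v]^5$ |
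| Trace $Q$ backward | $[v]^5\to u^6,\quad v^6\to u^6$ |

The network has $O(n)$ nodes and $O(m)$ arcs, and only its weights depend on $x$.

**Algorithm 1** (Separation)

1. For each $d\in D$:
   1. Compute $A$, $B$, and the components of $G\setminus d$, and build $N_d$.
   2. Find a minimum-weight source–sink path in $N_d$. Let $z_d$ be its weight plus $x_d$, or $\infty$ if there is no such path.
2. If $z_d\ge1$ for all $d$, report that $x$ satisfies (SC).
3. Otherwise, choose $d$ minimizing $z_d$ and read a witness off its path. Return the constraint of the $d$-pair constructed from this witness in Theorem 1.

### 3.3. Proof of Separation Algorithm Correctness

The cost of a witness may count a node several times, whereas a constraint counts it at most once. The next two theorems show that the two minima nevertheless agree.

**Theorem 1.** *Every witness for $d$ yields a $d$-pair $(p^1,p^2)$ such that $x(V(p^1)\Delta V(p^2))$ is at most the cost of the witness. The pair can be built in time linear in $m$ and the size of the witness.*

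*Proof.* All auxiliary paths in this proof are simple paths in $G\setminus d$, found by graph searches.

For a loop witness, take a path $q$ from $s$ to $v$ and a path $q'$ from $u$ to an exit. Set

$$
p^1=q\circ R\circ P\circ Q\circ R\circ q',\qquad p^2=q\circ R\circ q'.
$$

This is a $d$-pair. Apart from $d$, its symmetric difference contains only interior nodes of $P$ and $Q$.

For a triangle witness, take a $uu'$-path $a$, a $u'u$-path $a'$, a $v'v$-path $b$, and a $vv'$-path $b'$. Take also a path $q$ from $s$ to $u$ and a path $q'$ from $v$ to an exit. Set

$$
\begin{aligned}
p^1&=(q\circ a\circ a')\circ P\circ Q\circ(b'\circ b\circ q'),\\
p^2&=(q\circ a\circ a')\circ a\circ R\circ b\circ(b'\circ b\circ q').
\end{aligned}
$$

This is a $d$-pair, and both paths contain all the auxiliary paths. Apart from $d$, the symmetric difference therefore contains only interior nodes of $P$, $Q$, and $R$. In both cases, the bound follows from $x\ge0$. □

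**Theorem 2.** *For every $d$-pair $(p^1,p^2)$, there is a witness for $d$ of cost at most $x(V(p^1)\Delta V(p^2))$.*

*Proof.* Let $X=V(p^1)\Delta V(p^2)$ and $U=V(p^2)$. We have $U\subseteq W$, and every node of $p^1$ outside $U$ belongs to $X$. It suffices to find a witness in which the interiors that contribute to the cost are pairwise disjoint and contained in $X\setminus\{d\}$. After each of these paths is shortened to a simple path, the cost counts each node of $X$ at most once.

Call a closed path $\langle d,c_1,\dots,c_k,d\rangle$ *useful* if no $c_i$ equals $d$, some $c_i$ lies in $W$, and every $c_i\notin W$ lies on $p^1$.

*Case 1: A useful closed path exists.* Let $v=c_i$ and $u=c_j$ be its first and last nodes in $W$. Cutting at these nodes gives paths $Q$, $R$, and $P$ that form a loop witness. The nodes $c_1,\dots,c_{i-1}$ reach $v$ in $G\setminus d$ and are not in $W$, so they lie in $B\setminus A$. Similarly, $c_{j+1},\dots,c_k$ lie in $A\setminus B$. Hence the interiors of $Q$ and $P$ are disjoint. They lie on $p^1$ and outside $U$, so they are contained in $X\setminus\{d\}$.

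*Case 2: No useful closed path exists.* Both ends of $p^1$ lie in $U$. Let $u$ be the last node of $U$ on $p^1$ before the first visit to $d$, and let $P$ be the subpath from there to that visit. Let $v$ be the first node of $U$ after the last visit to $d$, and let $Q$ be the subpath from that visit to $v$. The interior of $P$ lies in $X\cap A$, and that of $Q$ lies in $X\cap B$. We make three observations.

(a) The path $p^1$ contains no node of $U$ between two visits to $d$. Otherwise, the subpath between the consecutive visits that surround this node would be useful.

(b) The interiors of $P$ and $Q$ are disjoint. A common node $z$ would lie in $W$, and following $Q$ to $z$ and then $P$ from $z$ would give a useful closed path.

(c) We do not have $v\leadsto u$. A $vu$-path $q$ in $G\setminus d$ would lie in $W$ by Property 1, so $Q\circ q\circ P$ would be useful.

By (c), $[u]\ne[v]$, and $p^2$ has a subpath from $u$ to $v$. On this subpath, let $u'$ be the last node of $[u]$, and let $v'$ be the first subsequent node of $[v]$. Let $R$ be the portion between them. We obtain a triangle witness in which the interior of $R$ avoids $[u]\cup[v]$.

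Suppose that an interior node $z$ of $R$ lies on $p^1$. Because $z\in U$, observation (a) places it before the first visit to $d$ or after the last. In the former case, the choice of $u$ gives $z\leadsto u$. In the latter, the choice of $v$ gives $v\leadsto z$. But $u\leadsto z\leadsto v$ along $p^2$, so $z\in[u]\cup[v]$, a contradiction.

Thus the interior of $R$ lies in $U\setminus V(p^1)\subseteq X\setminus\{d\}$ and is disjoint from $P$ and $Q$. Together with (b), this completes the proof. □

**Corollary 1.** *For every $x\in\mathbb R^I_{\ge0}$, the value $\mu_d$ equals the minimum cost of a witness for $d$.*

We can now prove the main result.

**Theorem 3.** *Algorithm 1 computes $z_d=\mu_d$ for all $d\in D$. It either returns a most violated constraint of (SC) or correctly reports that none is violated. Its running time is $O(|D|(m+n\log n))$, and $O(|D|m)$ if $x$ is binary.*

*Proof.* A source–sink path in $N_d$ contains exactly one node $K^2$ of layer 2 and one node $L^5$ of layer 5.

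The paths from $d^1$ to $K^2$ represent the reversals of the paths $P$ from $K$ to $d$ whose interiors avoid $d$, and they have weight $\operatorname{len}(P)$. Likewise, the paths from $L^5$ to $d^6$ represent the reversals of the paths $Q$ from $d$ to $L$, with weight $\operatorname{len}(Q)$.

By Property 1, there is a path from $K^2$ to $L^5$ through layer 3 exactly when $L$ reaches $K$ in $G\setminus d$. Such a path has weight zero, which accounts for the loop witnesses. The other paths from $K^2$ to $L^5$ represent the paths $R$ from $K$ to $L$ in $G\setminus d$ with at least one arc, and they have weight $\operatorname{len}(R)$. The only triangle witnesses omitted are those in which $R$ has no arc. These have $K=L$, so a loop witness has the same cost. Corollary 1 now gives $z_d=\mu_d$.

By Theorem 1 and the definition of $\mu_d$, the returned constraint has left-hand side $\min_d\mu_d$.

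Each network is built in time $O(m)$. Charge each node weight to the arcs entering that node. Dijkstra's algorithm then takes time $O(m+n\log n)$ (Fredman and Tarjan 1987). For binary weights, breadth-first search with a double-ended queue takes time $O(m)$. A simple shortest path gives a witness of size $O(n)$, with one further search to recover $R$ in the loop case. Hence step 3 takes time $O(m)$. □

Within the time bound for arbitrary points, the returned constraint can also be made undominated. Replace $x_u$ by $x_u+\varepsilon$ for $u\in I$, treating $\varepsilon$ as an infinitesimal by comparing pairs lexicographically. We obtain a most violated constraint with the fewest variables. No constraint of (SC) can have a support strictly contained in its support.

### 3.4. A Compact Formulation

Because the arcs of $N_d$ do not depend on $x$, separation can be replaced by node potentials, in the manner of Martin (1991). Let $w_j(x)$ be the weight of node $j$ of $N_d$. It is either zero or a coordinate of $x$.

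**Corollary 2.** *A vector $x\in[0,1]^I$ satisfies (SC) if and only if there are real vectors $y^d$, $d\in D$, with*

$$
y^d_{d^1}=x_d,\qquad y^d_{d^6}\ge1,\qquad y^d_j\le y^d_i+w_j(x)\quad\text{for every arc }(i,j)\text{ of }N_d .
$$

*This system has $O(|D|n)$ additional continuous variables and $O(|D|m)$ constraints and nonzero coefficients.*

*Proof.* Summing the inequalities along a source–sink path shows that its weight plus $x_d$ is at least one. Thus $\mu_d\ge1$ by Theorem 3. Conversely, if $\mu_d\ge1$, the values $y^d_j=\min\{1,\,x_d+\operatorname{dist}_{N_d}(d^1,j)\}$ satisfy the system. □

### 3.5. Dense Graphs

Algorithm 1 can take cubic time when $G$ is dense and $D$ is large. To do better, we process all the networks together, using two operations on vectors $f\in[0,\infty]^V$.

- A *step* computes $f'(v)=\min\{f(u):(u,v)\in E\}$.
- A *sweep avoiding $d$*, with weights $w\ge0$, computes $f'(v)=\min\{f(u_0)+w_{u_1}+\dots+w_{u_k}\}$. The minimum is over all paths $\langle u_0,\dots,u_k=v\rangle$ in $G\setminus d$.

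A *batch* performs one such operation for each $d$, with a separate input $f_d$ and common weights.

**Lemma 1.** *All values $\mu_d$ can be computed by a constant number of batches, in $G$ or its reversal and with weights $x$ or zero, together with $O(n^2)$ further work.*

*Proof.* Georgiadis et al. (2020) show that, after linear-time preprocessing of a strongly connected graph, its strongly connected components after the deletion of any one node can be listed in time $O(n)$. Applying this to each component of $G$ gives the components of every $G\setminus d$ in total time $O(n^2)$. The sets $A$ and $B$ are obtained by sweeps with zero weights.

Regard the source and sink of $N_d$ as a separate first and last layer. Every arc stays within a layer or enters a later one, so distances can be computed layer by layer. Store the label of a component at each of its nodes. The arcs between two given layers are relaxed by a step or by copying, followed by adding node weights or taking minima over components. The arcs within layer 1, 4, or 6 are handled by a sweep with weights $x$. By Property 1, those within layer 3 are handled by a sweep with zero weights whose output is restricted to $W$. Layers 2 and 5 contain no arcs. □

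The binary case uses block elimination, as in algorithms for transitive closure.

**Lemma 2.** *The zero entries in the output of a batch can be found from those of its input in time $O(n^\omega)$.*

*Proof.* A batch of steps is one Boolean matrix product. For sweeps, let $M$ be the adjacency matrix after deleting all arcs into nodes of positive weight. Let row $d$ of $S$ mark the zeros of $f_d$ other than $d$. We need the matrix $Z$ whose row $d$ marks the nodes reachable in $M$ from row $d$ of $S$ without visiting $d$.

If $n=1$, then $Z=0$. Otherwise, split $V$ into halves $V_1,V_2$ and partition the matrices accordingly. Let $C$ be the reflexive transitive closure of $M_{22}$, computable in time $O(n^\omega)$ (Fischer and Meyer 1971). Form the Boolean matrices

$$
M'=M_{11}+M_{12}CM_{21},\qquad S'=S_{11}+S_{12}CM_{21},
$$

and clear the diagonal of $S'$. For $d\in V_1$, a path inside $V_2$ automatically avoids $d$. Cutting a path at its visits to $V_1$ therefore shows that $Z_{11}$ is the solution for $(M',S')$, and that

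$$
Z_{12}=(S_{12}+Z_{11}M_{12})C.
$$

The rows in $V_2$ are symmetric. The running time obeys $t(n)\le2t(\lceil n/2\rceil)+O(n^\omega)$, so it is $O(n^\omega)$. □

For real weights, we combine the Boolean min-plus product used for node-weighted shortest paths (Chan 2010, Abboud et al. 2025) with the random deletion technique of Weimann and Yuster (2013).

**Lemma 3.** *A batch can be computed in time $\tilde O(n^{2+\omega/3})$, with error probability $O(1/n)$.*

*Proof.* First consider steps on $\tilde O(n)$ vectors. Sort the entries of each vector and divide them into $g=\lceil n^{(3-\omega)/2}\rceil$ consecutive blocks of size $O(n/g)$. Multiply the block–node incidence matrix by the adjacency matrix. For each vector and node $v$, this identifies the first block containing an in-neighbor of $v$, which we then scan. The total time is

$$
\tilde O(gn^\omega+n^3/g)=\tilde O(n^{(3+\omega)/2}).
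$$

The same bound covers one Bellman–Ford round, $f(v)\leftarrow\min\{f(v),f'(v)+w_v\}$, on all these vectors. Each vector may have its own set of deleted nodes, whose labels we hold at $\infty$.

Now consider sweeps. Let $h=\lceil n^{(3-\omega)/6}\rceil$, and let $c$ be a large constant. For each pair $(d,v)$ with finite output, fix a simple optimal path. Form a set $H$ by choosing each node independently with probability $\min\{1,c\ln n/h\}$. Independently form sets $F_1,\dots,F_r$, where $r=\lceil ch\ln n\rceil$, by choosing each node with probability $1/(h+2)$.

Any $h$ given nodes miss $H$ with probability at most $n^{-c}$. A set $F_j$ contains $d$ and misses a given set of at most $h+1$ other nodes with probability at least $1/(e(h+2))$. Chernoff and union bounds therefore give all of the following with probability $1-O(1/n)$:

- $|H|=\tilde O(n/h)$, and each node belongs to $O(\log n)$ sets $F_j$;
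- any $h$ consecutive nodes of a fixed path include a node of $H$;
- each subpath with at most $h$ arcs of the path fixed for $(d,v)$ avoids some $F_j$ containing $d$.

We stop if the first condition fails. Otherwise, we proceed as follows.

1. For each $j$ and each $z\in H\setminus F_j$, run $h$ rounds from $z$, with initial label zero, in $G\setminus F_j$. This involves $\tilde O(n)$ vectors.
2. For each $d$, run $h$ rounds from $f_d$ in $G\setminus d$.
3. For each $d$, run Dijkstra's algorithm from the current labels on the complete directed graph on $H\setminus\{d\}$. The length of $(z,z')$ is the best value from stage 1 over all $j$ with $d\in F_j$.
4. For each $d$, run $h$ further rounds in $G\setminus d$.

Every finite label for $d$ is the value of a path avoiding $d$, so no label is too small. A fixed optimal path that misses $H$ is found in stage 2. Any other fixed path splits at its nodes in $H$ into pieces of at most $h$ arcs. Stage 2 handles its first piece, stage 3 its middle pieces, and stage 4 its last piece. The total time is

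$$
\tilde O\big(hn^{(3+\omega)/2}+n(n/h)^2\big)=\tilde O(n^{2+\omega/3}).\qquad\square
$$

**Theorem 4.** *Binary points can be separated deterministically in time $O(n^\omega)$. Arbitrary points can be separated in time $\tilde O(n^{2+\omega/3})$, and hence in time $O(n^{2.791})$, with error probability $O(1/n)$.*

*Proof.* At a binary point, $\mu_d<1$ is equivalent to $\mu_d=0$. The computation in Lemma 1 takes only sums and minima of nonnegative labels, so it suffices to track which labels are zero, using Lemma 2. At an arbitrary point, use Lemma 3, with fresh randomness for each batch. If a violation is found, run Algorithm 1 for one violating $d$ to produce the constraint in time $O(n^2)$. □

### 3.6. Graphs of Small Treewidth

The CFGs of goto-free C programs have bounded treewidth (Thorup 1998). Here treewidth refers to the underlying undirected graph. For fixed width, a tree decomposition can be found in linear time (Bodlaender 1996). The general method of Arnborg et al. (1991) for logically definable optimization problems also applies to such graphs, but it gives no polynomial dependence on the width. Corollary 1 lets us obtain one, because a witness is described by at most four nodes and a constant number of paths.

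**Theorem 5.** *Given a tree decomposition of width at most $k$, where $k\ge2$, with $O(n)$ bags, all values $\mu_d$ can be computed in time $k^{O(1)}n$. A most violated constraint, if one exists, can be found in time $k^{O(1)}n+O(n\log n)$, and in time $k^{O(1)}n$ if $x$ is binary.*

*Proof.* Add a node $t^*$ with an arc from each exit, and put $s$ and $t^*$ in every bag. After duplicating bags, we may assume that the tree has maximum degree three. There are $O(n)$ bags, each of size at most $k+3$.

Let $\delta_d(y,z)$ be the minimum of $\operatorname{len}(p)$ over the $yz$-paths whose interiors avoid $d$. Define $\rho_d$ in the same way with zero weights, so that its values are $0$ and $\infty$. Set

$$
\begin{aligned}
\Phi^1_d={}&\delta_d(u,d)+\delta_d(d,v)+\rho_d(s,v)+\rho_d(v,u)+\rho_d(u,t^*),\\
\Phi^2_d={}&\delta_d(u,d)+\delta_d(d,v)+\delta_d(u',v')+\rho_d(s,u)+\rho_d(v,t^*)\\
&+\rho_d(u,u')+\rho_d(u',u)+\rho_d(v,v')+\rho_d(v',v).
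\end{aligned}
$$

By Corollary 1 and Property 1, $\mu_d-x_d$ is the minimum of $\Phi^1_d$ and $\Phi^2_d$ over all assignments of nodes in $V\setminus\{d\}$ to the variables $u,u',v,v'$.

For a tree edge $e$ directed from bag $X$ to bag $X'$, let $S_e=X\cap X'$. Let $O_e$ consist of the nodes that occur on the side of $X$ and are not in $X'$. Every neighbor of a node of $O_e$ lies in $O_e\cup S_e$. Define $\delta^e$ and $\rho^e$ on $O_e\cup S_e$ as above, but using the paths whose interiors lie in $O_e$.

Call $Z\subseteq O_e$ *representative* if the following holds for every desired $d\notin O_e$, every $i\in\{1,2\}$, and every assignment. The variables assigned in $O_e$ can be reassigned in $Z$, with the others unchanged, without increasing $\Phi^i_d$.

*Shrinking a representative set.* Suppose that $Y$ is representative and that $\delta^e,\rho^e$ are known on $Y\cup S_e$. Fix $i$ and the set $J$ of variables assigned in $O_e$. Each term of $\Phi^i_d$ is a minimum over paths. For each end of such a path that is a variable in $J$, record the nearest node along the path that lies outside $O_e$, or record that there is none. A recorded node belongs to $S_e$. Call the complete list of records a *signature*. Variables occur at most 14 times in $\Phi^i_d$, so there are at most $(k+4)^{14}$ signatures. We retain only those in which the record "none" appears at both ends of a term or at neither.

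For a fixed signature $\sigma$, cut the paths at the recorded nodes. Because paths may repeat and share nodes, the pieces can be optimized independently. The pieces with an end in $J$ have interiors in $O_e$, so these interiors avoid $d$. Their total, $\operatorname{in}_\sigma$, is a sum of values of $\delta^e$ and $\rho^e$ that depends only on the assignment of $J$. The rest, $\operatorname{out}_\sigma$, includes the contributions of the recorded nodes and depends only on $d$ and the other variables. Thus

$$
\Phi^i_d=\min_\sigma(\operatorname{in}_\sigma+\operatorname{out}_\sigma).
$$

For each $i$, $J$, and $\sigma$, store one assignment in $Y^J$ minimizing $\operatorname{in}_\sigma$. Let $Z_e$ contain all nodes of the stored assignments. This set is representative: given any assignment, first move it into $Y$, then choose a minimizing signature and substitute its stored assignment. Moreover, $|Z_e|=O(k^{14})$, and $Z_e$ is found in time polynomial in $|Y|+k$.

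*Processing the tree.* We compute $Z_e$, together with $\delta^e,\rho^e$ on $Z_e\cup S_e$, for both directions of every tree edge, in one upward and one downward pass. Let $e$ leave $X$, and let $e_j$ range over the at most two edges entering $X$ from its other neighbors. The set $O_e$ is the disjoint union of $X\setminus S_e$ and the sets $O_{e_j}$. Applying the representative property to each $e_j$ in turn shows that

$$
Y=(X\setminus S_e)\cup\bigcup_j Z_{e_j}
$$

is representative for $e$.

Consider a path with ends in $Y\cup S_e$ and interior in $O_e$, and cut it at its interior nodes in $X$. Each piece is either an arc within $X$ or a path with ends in some $Z_{e_j}\cup S_{e_j}$ and interior in $O_{e_j}$. The minimum lengths of these pieces are known. Hence the Floyd–Warshall algorithm, with intermediate nodes restricted to $X\setminus S_e$ and charged their weights, gives $\delta^e$ on $Y\cup S_e$. The same computation with zero weights gives $\rho^e$. We then shrink $Y$ to $Z_e$. This takes time $k^{O(1)}$ per edge.

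*Evaluating a desired node.* Choose a bag $X$ containing $d$. Every edge $e$ entering $X$ has $d\notin O_e$, so we may restrict the variables to $X\cup\bigcup_e Z_e$. On this set, $\delta_d$ and $\rho_d$ are computed as before, with intermediate nodes restricted to $X\setminus\{d\}$. Enumerating the assignments gives $\mu_d$ in time $k^{O(1)}$.

Finally, run Algorithm 1 for one minimizing $d$. Because $m=O(kn)$, the stated bounds follow. □

## 4. Evaluation

We assess the bounds by reductions from two standard detection problems. The reductions use $T=V$ and $I=D$, as do all the experiments of Michini et al. (2024).

### 4.1. Limits on Separation Time

**Theorem 6.** *Consider the problem of deciding whether a given set is a coverage set in an acyclic CFG with $T=V$ and $I=D$.*

1. *Suppose that, for some $\varepsilon\in(0,1)$, it can be solved in time $O(n^{2-\varepsilon})$ when all out-degrees are at most two. Then, for every fixed $\ell\ge3$, a directed $\ell$-cycle in a graph with $M$ arcs can be detected in randomized time $\tilde O(M^{2-\varepsilon})$.*
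2. *Suppose that it can be solved in time $O(n^\gamma)$ for some $\gamma\ge2$. Then a triangle in a graph with $N$ nodes can be detected in time $O(N^\gamma)$.*

*Proof.* We use the familiar device of cutting open a cyclically layered graph. Let $H$ have layers $U_0,\dots,U_{\ell-1}$, with every arc going from some $U_i$ to $U_{(i+1)\bmod\ell}$. Create a copy $v'$ of each $v\in U_0$, and redirect the arcs entering $v$ to $v'$. Add an entry $s$ and, for each $v\in U_0$, a node $d_v$ and the arcs $(s,v)$, $(v,d_v)$, and $(d_v,v')$. Delete the nodes unreachable from $s$. The resulting graph is acyclic. Put

$$
C=\{v,v':v\in U_0\},\qquad I=D=C\cup\{d_v:v\in U_0\},\qquad T=V.
$$

An $\ell$-cycle of $H$ through $v\in U_0$ gives an $sv'$-path that agrees with $\langle s,v,d_v,v'\rangle$ on $C$ and avoids $d_v$. In that case, $C$ is not a coverage set.

Conversely, suppose that $C$ is not a coverage set. Then some $d_v$-pair $(p^1,p^2)$ agrees on $C$. Its common end is not $d_v$, so it is $v'$. The path $p^1$ visits $v\in C$, and therefore so does $p^2$. The portion of $p^2$ from $v$ to $v'$ avoids $d_v$ and cannot reach any other $d_u$. It is thus an $\ell$-cycle of $H$.

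For part 1, assign each node of the given graph to a random layer and keep the arcs that respect the layering (Alon et al. 1995). A fixed $\ell$-cycle survives with probability at least $\ell^{-\ell}$, so $O(\log M)$ trials suffice. In the constructed CFG, replace the outgoing arcs of each node of out-degree greater than two by a binary out-tree, whose new nodes lie in $T\setminus I$. The preceding argument is unchanged, and the CFG has $O(M)$ nodes.

For part 2, take three copies of the node set as layers, and join consecutive layers according to the edges of the given graph. The CFG has $O(N)$ nodes and is built in time $O(N^2)$. □

The $k$-Cycle hypothesis asserts that the conclusion of part 1 fails for every $\varepsilon>0$ (see Dalirrooyfard et al. 2022). Under this hypothesis, the $O(n^2)$ and $O(n^2\log n)$ bounds of Theorem 3 on sparse graphs have the best possible exponent. The hypothesis is unproved, and the related APSP and 3SUM hypotheses were recently refuted (Alman and Vassilevska Williams 2026). Theorems 1–6 themselves depend on no such assumption.

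### 4.2. Discussion and Practical Implications

Michini et al. (2024) report that nearly all of their separation time is spent confirming that the final binary solution is feasible. Algorithm 1 lowers the worst-case bound for this task by a factor of $n^2$, using only graph searches. Corollary 2 alternatively allows the whole model to be passed to a solver at once. We have not implemented either method. Theorems 4 and 5 are asymptotic results: the first uses fast matrix multiplication, and the polynomial in $k$ in the second has high degree.

## 5. Conclusion

For each desired node, the coverage constraint with the smallest left-hand side comes from a loop through that node or from a triangle whose other two corners are strongly connected components. This description removes the enumeration of node pairs from separation. It leads to one shortest path computation per desired node, a compact formulation, subcubic separation on all graphs, and linear-time verification at bounded treewidth. We leave open whether fractional points can also be separated in time $\tilde O(n^\omega)$.
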